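\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathptmx}
\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\mbox{$\sup {\rm CN}$}}
\newcommand{\opt}{\mbox{$\sup {\rm mcCN}$}}
\newcommand{\cn}{\trianglelefteq}
\newcommand{\ck}{\omega_1^{\rm CK}}
\newcommand{\val}{{\rm val}}
\newcommand{\pre}{{\rm pre}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Zin}{Z_{\rm in}}
\newcommand{\Zlive}{Z_{\rm live}}
\newcommand{\Mpost}{M_{\rm post}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf On the Number of Top-down and Bottom-up Sweeps\\ in Multilevel Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Komenda, Masopust, and van Schuppen proposed to compute the supremal three-level conditionally controllable and conditionally normal sublanguage of a prefix-closed specification by one top-down and one bottom-up pass. We show that the outcome can be smaller than this language, and we determine how many sweeps between the high-level coordinator and the groups are needed to reach it. If the high-level coordinator events are observable, the number is either infinite or at most doubly exponential in the size of the group supervisors. Both extremes occur, finiteness is decidable, and the supremal language is regular and computable in either case. One shared unobservable event that occurs at most once makes finiteness undecidable and can make the supremal language $\Pi^0_1$-complete. In general, the sweeps may have to be continued up to the first noncomputable ordinal, and the language can be $\Sigma^1_1$-complete. For a fixed high-level alphabet, the language is always computable if and only if the alphabet has no unobservable event or at most one event.
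\end{abstract}

\section{Introduction}

Large discrete-event systems are usually given as synchronous products of many small automata, and their supervisors should be synthesized without building the product. Multilevel coordination control~\cite{CDC13,ACC15} does so by arranging the subsystems in groups. Every group has a supervised coordinator, and the groups interact through the alphabet $A_k$ of a high-level coordinator. The maximally permissive behavior in this architecture is taken to be the supremal three-level conditionally controllable and conditionally normal sublanguage of the specification, denoted by $\opt$.

This language was computed in~\cite{ACC15} under sufficient conditions. The combined approach of Komenda, Masopust, and van Schuppen~\cite{Comb} drops these conditions. It follows a top-down design by a bottom-up computation of a posteriori supervisors, and \cite[Theorem~14]{Comb} states that the outcome is $\opt$ for prefix-closed specifications. For the related relaxed two-level framework~\cite{Rel}, the same authors left supremality open~\cite{Dist}.

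The last a posteriori supervisor, however, enforces controllability and normality on $A_k$. This is not part of the definition of $\opt$, and it can remove admissible behavior (Example~\ref{ex}). At the top level, the definition only requires that all groups have the same behavior on $A_k$. The natural way to reach such an agreement is to keep going up and down. The coordinator sends a language to the groups, every group restricts its supervisor to this language, and the coordinator intersects the projections of the results. We call one such round a {\em sweep}.

In this paper, we ask how many sweeps are needed. For prefix-closed regular specifications, the answer depends on the unobservable events of $A_k$.
\begin{enumerate}
\item If there are none, the number of sweeps is either $\omega$ or at most doubly exponential in the size of the group supervisors. Both extremes occur, and it is decidable whether the number is finite. In either case, $\opt$ is regular and can be computed directly.
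\item If the high-level coordinator has no cycle of unobservable events, $\omega$ sweeps still suffice. However, one unobservable fault that is shared by two groups and occurs at most once makes termination undecidable, and $\opt$ can then be $\Pi^0_1$-complete.
\item In general, the worst-case number of sweeps is exactly the first noncomputable ordinal $\ck$, and $\opt$ can be $\Sigma^1_1$-complete. This happens for every alphabet $A_k$ with at least two events, one of which is unobservable.
\end{enumerate}
Hence no other algorithm can compute $\opt$ in general either. We also show that the formula of~\cite{Comb} is correct once controllability and normality on $A_k$ are added to the definition.

Undecidability is known for other problems with partial observations, such as decentralized observation and control~\cite{Tri,Thi}. The closest result is that of Miao et al.~\cite{Miao}, who show that observation consistency of an abstraction is undecidable, but decidable if every cycle of the plant contains an observable high-level event. Our plants with one fault satisfy the latter condition. The idea of encoding infinite runs of a counter machine in the largest solution of a language equation appears in Kunc~\cite{Kunc}. Our treatment of the observable case uses summaries of pushdown games~\cite{Wal} and distance automata~\cite{Has,LP}. Such automata were applied to the termination of fixed-point iterations in~\cite{BOW}. For pushdown games, bounded winning was shown decidable by Lang~\cite{Lang}, and doubly exponential play lengths were established by Carayol and Hague~\cite{CH}.

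Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:three} describes $\opt$ as the limit of the sweeps and compares it with the combined approach. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prel}

We use the standard notions of supervisory control~\cite{CL}. The event set $A$ has subsets $A_u$ of uncontrollable events and $A_o$ of observable events, and an event has the same status in all components. Generators are finite and deterministic. The prefix closure of a language $L$ is $\overline{L}$, and $\parallel$ is the synchronous product. The projection that erases the unobservable events is denoted by $Q$, whatever its domain. Any two natural projections commute.

For prefix-closed, possibly empty, languages $N$ and $H$ over the same alphabet, we write $N\cn H$ if $N$ is a {\em controllable and normal\/} sublanguage of $H$, that is,
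\[
N\subseteq H,\quad NA_u\cap H\subseteq N,\quad Q^{-1}Q(N)\cap H\subseteq N\,.
\]

\begin{lem}\label{basic}
The relation $\cn$ is transitive, and the languages $N\cn H$ are closed under unions and intersections. If $N\cn H$ and $D$ is a prefix-closed language over any alphabet, then $N\|D\cn H\|D$. In particular, $N\cn H$ and $N\subseteq D\subseteq H$ imply $N\cn D$.
\end{lem}
\begin{proof}
The first sentence follows from the definition. Let $P$ project to the alphabet of $H$, and let $s\in N\|D$ and $s'\in H\|D$. If $s'\in sA_u$, then $P(s')$ equals $P(s)$ or lies in $P(s)A_u$. If $Q(s')=Q(s)$, then $QP(s')=QP(s)$. In both cases $P(s')\in N$, hence $s'\in N\|D$.
\end{proof}

The largest $N\cn H$ included in $K$ is denoted by $\supCN(K,H)$. It is regular and computable if $K$ and $H$ are regular~\cite{CL}.

\begin{lem}[{see \cite[Lemma~4]{Comb}}]\label{distr}
If a projection $P$ retains every event shared by two of the alphabets of $L_1,\dots,L_n$, then $P(\|_i L_i)=\|_i P(L_i)$.
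\end{lem}

A {\em distance automaton\/} is a nondeterministic finite automaton whose transitions have weight $0$ or $1$. The {\em distance\/} of an accepted word is the least total weight of an accepting run on it.

\begin{theorem}[\cite{LP}]\label{limited}
If the distances of the words accepted by a distance automaton with $\nu$ states are bounded, then they are at most $2^{3\nu^3+\nu\log_2\nu+\nu-1}\le 2^{5\nu^3}$.
\end{theorem}

A set is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by an existential quantifier over sets. Completeness for these classes refers to computable many-one reductions. By Kleene's normal form, for every $\Sigma^1_1$ set $X\subseteq\mathbb N$ there is a decidable predicate $\psi$ such that $n\in X$ if and only if some infinite sequence of natural numbers satisfies $\psi(n,g)$ for all its finite prefixes $g$, see~\cite{Hin}. We use Spector's theorem on inductive definitions in its dual form.

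\begin{theorem}[\cite{Spe,Hin}]\label{spector}
The transfinite iteration of a monotone arithmetical operator on sets of words, started from the set of all words, reaches the greatest fixed point in at most $\ck$ steps. If it needs fewer steps, then the fixed point is hyperarithmetical, and hence not $\Sigma^1_1$-hard.
\end{theorem}

\section{Three-level Coordination Control and Sweeps}\label{sec:three}

We work in the setting of~\cite{Comb}. The subsystems $G_i$ over $A_i$, $i=1,\dots,n$, are partitioned into groups $I_1,\dots,I_m$ with alphabets $A_{I_j}=\bigcup_{i\in I_j}A_i$. The high-level alphabet $A_k$ contains all events shared by two groups. The group alphabet $A_{k_j}$ contains all events shared by two subsystems of $I_j$, and $A_k\subseteq A_{k_j}\subseteq A_{I_j}\cup A_k$. The projections to $A_k$, $A_{k_j}$, $A_{I_j}\cup A_k$, and $A_i\cup A_{k_j}$ are $P_k$, $P_{k_j}$, $P_{I_j+k}$, and $P_{i+k_j}$.

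The specification $K\subseteq\|_iL(G_i)$ is regular, prefix-closed, and three-level conditionally decomposable:
\[
K=\|_{j}P_{I_j+k}(K),\qquad P_{I_j+k}(K)=\|_{i\in I_j}P_{i+k_j}(K)\,.
\]
The coordinators $G_k$ over $A_k$ and $G_{k_j}$ over $A_{k_j}$ are obtained in~\cite{Comb} by projecting the subsystems. We only use that $P_k(K)\subseteq L(G_k)$ and $P_{k_j}(K)\subseteq L(G_{k_j})$. All these data form an {\em instance}.

\begin{definition}[{\cite[Definitions~10 and~11]{Comb}}]\label{adm}
A prefix-closed language $M\subseteq K$ is three-level conditionally controllable and conditionally normal, or {\em admissible\/} for short, if for all $j$ and all $i\in I_j$,
\begin{enumerate}
\item $P_{k_j}(M)\cn L(G_{k_j})$, and
\item $P_{i+k_j}(M)\cn L(G_i)\parallel P_{k_j}(M)$.
\end{enumerate}
The union of all admissible languages is $\opt$. $\hfill\triangleleft$
\end{definition}

The combined approach computes, for $i\in I_j$, the regular languages
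\begin{align*}
U_j&=\supCN(P_{k_j}(K),L(G_{k_j})),\\
R_i&=\supCN(P_{i+k_j}(K),L(G_i)\|U_j),\\
H_j&=\textstyle\bigcap_{i\in I_j}\supCN(P_{k_j}(R_i),L(G_{k_j}))\,.
\end{align*}
We call $H_j$ the {\em group supervisor}. It satisfies $H_j\cn L(G_{k_j})$ and $H_j\subseteq P_{k_j}(R_i)\subseteq U_j$. A tuple $(N_1,\dots,N_m)$ is {\em matched\/} if $N_j\cn H_j$ for all $j$ and $P_k(N_1)=\dots=P_k(N_m)$. The {\em closed loop\/} of a tuple is $\|_j\,(N_j\parallel\|_{i\in I_j}R_i)$.

\begin{lem}\label{match}
If $M$ is admissible, then the tuple of the languages $P_{k_j}(M)$ is matched and its closed loop includes $M$. Conversely, the closed loop $M$ of a matched tuple $(N_j)_j$ is admissible, and $P_{k_j}(M)=N_j$.
\end{lem}
\begin{proof}
Let $M$ be admissible and $N_j=P_{k_j}(M)$. Then $N_j\subseteq U_j$, and Lemma~\ref{basic} gives $N_j\cn U_j$ and
\[
P_{i+k_j}(M)\cn L(G_i)\|N_j\cn L(G_i)\|U_j\,.
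\]
Thus $P_{i+k_j}(M)\subseteq R_i$, so the closed loop includes $M$. Moreover, $N_j\subseteq P_{k_j}(R_i)$ for all $i\in I_j$, whence $N_j\cn H_j$. Finally, $P_k(N_j)=P_k(M)$ for all $j$.

Conversely, let $(N_j)_j$ be matched with common projection $T$, and put $M_j=N_j\parallel\|_{i\in I_j}R_i$. Since $N_j\subseteq P_{k_j}(R_i)$ for all $i\in I_j$, Lemma~\ref{distr} gives $P_{i+k_j}(M_j)=R_i\|N_j$ and $P_{k_j}(M_j)=N_j$. The alphabets of different $M_j$ meet in $A_k$, and $P_k(M_j)=T$. By Lemma~\ref{distr} again, $P_{i+k_j}(M)=R_i\|N_j$ and $P_{k_j}(M)=N_j$. Now $N_j\cn H_j\cn L(G_{k_j})$ and
\[
R_i\|N_j\cn L(G_i)\|U_j\|N_j=L(G_i)\|N_j\,.
\]
Decomposability and $R_i\subseteq P_{i+k_j}(K)$ give $M\subseteq K$.
\end{proof}

The combined approach ends with the high-level a posteriori supervisor $H_{\rm top}=\bigcap_j\supCN(P_k(H_j),L(G_k))$. Its outcome $\Mpost$ is the closed loop of $(H_j\|H_{\rm top})_j$.

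\begin{theorem}\label{post}
$\Mpost$ is the largest admissible language $M$ that also satisfies $P_k(M)\cn L(G_k)$.
\end{theorem}
\begin{proof}
We have $H_{\rm top}\cn L(G_k)$, hence $H_j\|H_{\rm top}\cn H_j\|L(G_k)=H_j$. Also $P_k(H_j\|H_{\rm top})=H_{\rm top}$. By Lemma~\ref{match}, $\Mpost$ is admissible with projection $H_{\rm top}$. If $M$ is admissible, then $P_k(M)\subseteq P_k(H_j)$ for all $j$. If moreover $P_k(M)\cn L(G_k)$, then $P_k(M)\subseteq H_{\rm top}$, and Lemma~\ref{match} gives $M\subseteq\Mpost$.
\end{proof}

Inclusion (iii) in the proof of \cite[Theorem~14]{Comb} needs the additional condition for $M=\opt$. It can fail, for the same reason as in \cite[Example~1]{Dist}.

\begin{example}\label{ex}
For $j=1,2$, let group $j$ consist of two copies of a generator of $\overline{\{ac_ju\}}$ over $A_{k_j}=\{a,c_j,u\}$, which also serves as $G_{k_j}$. Let $A_k=\{a,u\}$ and $L(G_k)=\overline{\{au\}}$. All events are observable and only $u$ is uncontrollable. The specification $K=\{\eps,a\}$ is admissible, so $\opt=K$. However, $H_{\rm top}=\Mpost=\{\eps\}$. $\hfill\triangleleft$
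\end{example}

We now define the sweeps. For a prefix-closed language $T\subseteq A_k^*$, put
\[
H_j[T]=\supCN(H_j\|T,H_j),\qquad \Phi(T)=\textstyle\bigcap_jP_k(H_j[T])\,.
\]
The operator $\Phi$ is monotone, and $\Phi(T)\subseteq T$. Let $T_0=A_k^*$ and $T_{\alpha+1}=\Phi(T_\alpha)$, and take intersections at limit ordinals. This sequence decreases to the greatest fixed point $\Tmax$ of $\Phi$. For finite $\ell$, the language $T_\ell$ is regular and computable.

\begin{lem}\label{gfp}
$\opt$ is the closed loop of $(H_j[\Tmax])_j$, and $P_k(\opt)=\Tmax$.
\end{lem}
\begin{proof}
This tuple is matched with projection $\Tmax$. If $(N_j)_j$ is matched with projection $T$, then $N_j\subseteq H_j[T]$, so $\Phi(T)=T$. Hence $T\subseteq\Tmax$ and $N_j\subseteq H_j[\Tmax]$. Apply Lemma~\ref{match}.
\end{proof}

\begin{problem}
The {\em number of sweeps\/} of an instance is the least ordinal $\sigma$ with $T_\sigma=\Tmax$. Determine how large $\sigma$ can be, whether its finiteness is decidable, and whether $\opt$ can be computed if $\sigma$ is infinite. $\hfill\triangleleft$
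\end{problem}

\section{Upper Bounds on the Number of Sweeps}\label{sec:upper}

For $s\in H_j$, let
\[
\langle s\rangle=\{r\in H_j\mid Q(r)\in\overline{\{Q(s)\}}\,A_u^*\}\,.
\]
Equivalently, $\langle s\rangle$ consists of the words $r'r''\in H_j$ such that $Q(r')$ is a prefix of $Q(s)$ and every event of $r''$ is uncontrollable or unobservable. The first description shows that $\langle s\rangle\cn H_j$. The second shows that every $N\cn H_j$ containing $s$ includes $\langle s\rangle$. Therefore,
\begin{equation}\label{formula}
H_j[T]=\{s\in H_j\mid P_k(\langle s\rangle)\subseteq T\}\,.
\end{equation}

\begin{theorem}\label{general}
\begin{enumerate}
\item In every instance, $\sigma\le\ck$. Membership of a word in $\opt$ is a $\Sigma^1_1$ property of the word and the instance.
\item If $G_k$ has no cycle of unobservable events, then $\sigma\le\omega$ and membership is $\Pi^0_1$.
\item If $|A_k|\le1$, then $\sigma$ is finite, and $\opt$ is regular and computable.
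\end{enumerate}
\end{theorem}
\begin{proof}
1) Equation~(\ref{formula}) extends $\Phi$ to a monotone arithmetical operator on all subsets of $A_k^*$, so Theorem~\ref{spector} applies. A word lies in $\opt$ if and only if some admissible set contains it, and admissibility is an arithmetical condition.

2) Fix $t\in A_k^*$, a group $j$, and a generator of $H_j$. We claim that $P_k(\langle s\rangle)$ takes only finitely many values on the words $s\in H_j$ with $P_k(s)=t$. By the second description of $\langle s\rangle$, its value is determined by the set of pairs
\[
(P_k(r'),\ \text{the state reached by }r'),
\]
where $r'\in H_j$ and $Q(r')$ is a prefix of $Q(s)$. For such $r'$, the word $P_k(r')$ lies in $L(G_k)$ and its observation is a prefix of $Q(t)$. By the assumption on $G_k$, only finitely many words have these two properties. This proves the claim.

Now let $t\in T_\omega$. For every finite $\ell$ there is $s_\ell\in H_j$ with $P_k(s_\ell)=t$ and $P_k(\langle s_\ell\rangle)\subseteq T_\ell$. One value of $P_k(\langle s_\ell\rangle)$ occurs for infinitely many $\ell$, and it is included in $T_\omega$. Hence $t\in P_k(H_j[T_\omega])$ for every $j$, and $T_\omega$ is a fixed point. By~(\ref{formula}), $H_j[T_\omega]=\bigcap_\ell H_j[T_\ell]$. By Lemma~\ref{gfp}, $\opt$ is thus the intersection of a computable sequence of regular languages.

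3) Over an alphabet with at most one event, there is no infinite strictly decreasing sequence of prefix-closed languages. We compute $T_\ell$ until $T_{\ell+1}=T_\ell$ and apply Lemma~\ref{gfp}.
\end{proof}

In the rest of this section, $A_k\subseteq A_o$. The other events, which we call {\em private}, may still be unobservable. We assume that every $H_j$ is nonempty, since otherwise $T_1=\emptyset$. Let $D_j$ be a generator of $Q(H_j)$ with state set $Y_j$ and initial state $y_j$. It is the automaton that implements the group supervisor. Let $Y$ be the disjoint union of the sets $Y_j$, let $\delta$ be the union of the transition functions, and put $d=|Y|+|A_k|$.

\begin{theorem}\label{regular}
If $A_k\subseteq A_o$, then $\Tmax$ is accepted by a complete deterministic automaton with at most $2^{|Y|}$ states, which can be computed from $D_1,\dots,D_m$ in exponential time. Hence $\opt$ is regular and computable.
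\end{theorem}
\begin{proof}
If $N\cn H_j$, then $Q(N)\cn L(D_j)$. Indeed, let $x\in Q(N)$, $u\in A_u$, and $xu\in Q(H_j)$. There is $ru\in H_j$ with $Q(r)=x$. Normality gives $r\in N$, and controllability gives $ru\in N$. Conversely, if $X\cn L(D_j)$, then $H_j\|X\cn H_j$ by Lemma~\ref{basic}, and $Q(H_j\|X)=X$. Since $P_k=P_kQ$, it follows that $\Tmax$ is the largest common projection of languages $X_j\cn L(D_j)$.

We use a subset construction, as in the emptiness test for tree automata. A set $S\subseteq Y$ is {\em balanced\/} if it is closed under uncontrollable private transitions and is either empty or meets every $Y_j$. It is {\em spanned from\/} $Y'\subseteq Y$ if each of its states is reachable from $Y'\cap S$ by private transitions without leaving $S$. For $a\in A_k$, write $S\to_aS'$ if $S'$ is spanned from $\delta(S,a)$ and, in case $a\in A_u$, also $\delta(S,a)\subseteq S'$.

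Let $\mathcal B$ be the largest family of balanced sets such that for all $S\in\mathcal B$ and $a\in A_k$ there is $S'\in\mathcal B$ with $S\to_aS'$. It contains $\emptyset$ and is computed by repeatedly deleting the sets that violate the condition.

Unions of balanced sets are balanced, and $S_1\to_aS_1'$ and $S_2\to_aS_2'$ imply $S_1\cup S_2\to_aS_1'\cup S_2'$. Hence $\mathcal B$ is closed under unions. For the same reason, every $S\in\mathcal B$ has a largest $a$-successor $\Delta(S,a)\in\mathcal B$, and $\Delta(S,a)$ is monotone in $S$. There is also a largest set $S^0\in\mathcal B$ spanned from $\{y_1,\dots,y_m\}$. We show that
\[
\Tmax=\{t\in A_k^*\mid\Delta(S^0,t)\ne\emptyset\}\,.
\]

Let $X_j\cn L(D_j)$ have the common projection $\Tmax$, and put
\[
S_t=\{\delta(y_j,x)\mid 1\le j\le m,\ x\in X_j,\ P_k(x)=t\}\,.
\]
These sets are balanced, $S_\eps$ is spanned from the initial states, and $S_t\to_aS_{ta}$. Thus they all lie in $\mathcal B$, and $S_t\subseteq\Delta(S^0,t)$ by induction on $|t|$. As $S_t\neq\emptyset$ for $t\in\Tmax$, this gives one inclusion.

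For the other, let $X_j$ consist of the words of $L(D_j)$ all of whose prefixes $x$ satisfy $\delta(y_j,x)\in\Delta(S^0,P_k(x))$. The two conditions on uncontrollable transitions give $X_j\cn L(D_j)$. By induction on $|t|$, the spanning conditions show that every state of $\Delta(S^0,t)\cap Y_j$ is reached by some $x\in X_j$ with $P_k(x)=t$. Since the sets are balanced, $P_k(X_j)=\{t\mid\Delta(S^0,t)\ne\emptyset\}$ for all $j$. This language is therefore included in $\Tmax$.

The last claim follows from Lemma~\ref{gfp}.
\end{proof}

To bound a finite $\sigma$, we express it as a cost in a {\em pushdown game}. Such a game has $n$ control states, each owned by Prover or Refuter, and a stack alphabet $\Gamma$. The moves in a configuration $(p,z)$ depend on the state $p$ and on the top, that is, last, symbol of $z$. There is at least one move if $z\ne\eps$. A move selects a new state and pushes one symbol, pops one symbol, or keeps the stack. It costs $0$ or $1$. Refuter wins when the stack becomes empty. Let $\val(p,z)$ be the least $\ell$ such that he can force a win at total cost at most $\ell$, and $\infty$ if there is no such $\ell$.

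\begin{lem}\label{gaplemma}
Let $p_0$ be a control state, and let $\Lambda\subseteq\Gamma^*$ be accepted by a finite automaton with $r$ states. If $\val(p_0,\cdot)$ has a finite bound on $\Lambda$, then it is at most $c\,2^{5(nr)^3}$ on $\Lambda$, where $c=2^{2n|\Gamma|4^n}$.
\end{lem}
\begin{proof}
Extend the control state by a bit that is set when a cost is paid. For an extended state $e$, a symbol $\gamma$, and a set $O$ of extended states, call $(e,\gamma,O)$ {\em good\/} if Refuter can force the play from $(e,\gamma)$ to empty the stack in a state of $O$. By K\"onig's lemma, he can then do so within a bounded number of moves. Call the least bound the {\em length\/} of the triple.

Consider a good triple of length $\mu$ with an optimal strategy. Let $\mu'$ be the largest length of a good triple below $\mu$, or $0$ if there is none. If the first move keeps the stack, Refuter can finish in $\mu'$ further moves. Suppose that it pushes $\gamma'$ and enters $e'$. Let $O'$ be the set of states entered, under the strategy, when this symbol is popped. Then $(e',\gamma',O')$ and all $(e'',\gamma,O)$ with $e''\in O'$ are good and shorter than $\mu$. So Refuter can finish in $2\mu'$ further moves. Hence $\mu\le2\mu'+1$. There are $2n|\Gamma|4^n$ triples, so all lengths are at most $c$.

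Define $g(p,\eps)=0$ and
\[
g(p,z\gamma)=\min_{O}\ \max_{(p',b)\in O}\ \bigl(b+g(p',z)\bigr),
\]
where $O$ ranges over the sets for which $((p,0),\gamma,O)$ is good, and $\min\emptyset=\infty$. Then
\begin{equation}\label{approx}
g\le\val\le c\,g
\end{equation}
by induction on the stack. For the first inequality, take a strategy that wins from $(p,z\gamma)$ at cost at most $\ell$. Let $O$ be the set of extended states in which it first reaches the stack $z$. This set is eligible in the minimum, and $b+\val(p',z)\le\ell$ for all $(p',b)\in O$. For the second, Refuter enforces a minimizing set $O$ within $c$ moves. If he arrives in $(p',b)$, he has paid at most $cb$.

A set $\Xi$ of triples $(p,b,p')$ is a {\em transversal\/} for $\gamma$ if every good $((p,0),\gamma,O)$ has some $(p',b)\in O$ with $(p,b,p')\in\Xi$. Consider a distance automaton that reads a stack from the top to the bottom, with every symbol annotated by a transversal. It starts in $p_0$, and on $(\gamma,\Xi)$ it may go from $p$ to $p'$ with weight $b$ whenever $(p,b,p')\in\Xi$. In parallel, it runs the reversed automaton of $\Lambda$, which decides acceptance. It has $nr$ states.

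Let $z\in\Lambda$. Every annotation of $z$ is accepted with distance at most $g(p_0,z)$, because a transversal meets a minimizing set $O$ at every step. By~(\ref{approx}), the distances are therefore bounded, and by Theorem~\ref{limited} they are at most $2^{5(nr)^3}$. Now annotate the last symbol of every prefix $z'\gamma$ of $z$ by
\[
\Xi=\{(p,b,p')\mid b+g(p',z')\ge g(p,z'\gamma)\}\,.
\]
This is a transversal, since the maximizing element of every eligible $O$ satisfies the inequality. Adding the inequalities along a run shows that this annotation has distance at least $g(p_0,z)$. Hence $g(p_0,z)\le2^{5(nr)^3}$, and~(\ref{approx}) completes the proof.
\end{proof}

\begin{theorem}\label{gap}
If $A_k\subseteq A_o$, then either $\sigma=\omega$ or $\sigma\le2^{2^{O(d^2)}}$, and it is decidable which case holds.
\end{theorem}
\begin{proof}
By Theorem~\ref{general}, $\sigma\le\omega$. Put $X_j[T]=Q(H_j[T])$. By~(\ref{formula}), $x\in L(D_j)$ lies in $X_j[T]$ if and only if $P_k(x'v)\in T$ for all prefixes $x'$ of $x$ and all $v\in A_u^*$ with $x'v\in L(D_j)$. This property is preserved when a cycle of private transitions is cut out of $x$.

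Consider the following game with stack alphabet $A_k\cup\{\bot\}$. A round starts in a state $p_0$ with a stack $\bot t$. Refuter chooses $j$, and Prover chooses a state of $Y_j$. From there she walks backwards along the transitions of $D_j$.
\begin{itemize}
\item A transition on $a\in A_k$ requires $a$ on top of the stack and pops it. Private transitions keep the stack, and at most $|Y|$ of them may be taken in a row.
\item At $y_j$ with $\bot$ on top, Prover may enter a state that loops forever. If she has no move, the stack is emptied.
\item Before each of her turns in the walk, Refuter may interrupt at cost $1$. He then walks forwards along any number of uncontrollable transitions, pushes those of their events that lie in $A_k$, and starts a new round.
\end{itemize}
All other moves are free. The game has $O(|Y|^2)$ control states. We show by induction on $\ell\ge 0$ that
\begin{equation}\label{rank}
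\val(p_0,\bot t)\le\ell\iff t\notin T_{\ell+1}\,.
\end{equation}

If $t\in T_{\ell+1}$, Prover traces backwards a word of $X_j[T_\ell]$ that has projection $t$ and no private cycles. To win, Refuter has to interrupt and start a new round, which he can only do with a word of $T_\ell$ on the stack. For $\ell=0$, the interruption already exceeds his budget. For $\ell>0$, the induction hypothesis shows that he cannot finish at cost $\ell-1$.

If $t\notin T_{\ell+1}$, Refuter chooses $j$ with $t\notin P_k(X_j[T_\ell])$. He interrupts as soon as this allows him to start a round with a word outside $T_\ell$. This is only possible for $\ell>0$, and he then wins by the induction hypothesis. If he never interrupts, Prover cannot reach the looping state, because she would have traced a word of $X_j[T_\ell]$ with projection $t$. Her walk is finite, so Refuter wins at no cost. This proves~(\ref{rank}).

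Let $\Lambda=\bot(A_k^*\setminus\Tmax)$. By Theorem~\ref{regular}, it is accepted by an automaton with at most $2^{|Y|}+1$ states. If $1\le\sigma<\omega$, then by~(\ref{rank}) the maximum of $\val(p_0,\cdot)$ on $\Lambda$ is $\sigma-1$. Lemma~\ref{gaplemma} gives a computable bound of the stated order. To decide finiteness, perform that many sweeps and test whether a fixed point has been reached.
\end{proof}

\section{Lower Bounds: Simulation of Games by Two Groups}\label{sec:lower}

All lower bounds come from one construction. A group can produce certain high-level words only together with others. The second group has to match these, which forces it to produce further words, and so on.

An {\em arena\/} consists of a nonempty regular prefix-free language $C\subseteq A_k^+$ of {\em positions}, partitioned into $C_1$ and $C_2$, and of {\em moves\/} $u\to V$ with $u\in C_j$ and $V\subseteq C_{3-j}$. In position $u$, Prover chooses a move and Refuter chooses the next position in $V$. For $Z\subseteq C$, let $\pre(Z)$ be the set of positions that have a move $u\to V$ with $V\subseteq Z$.

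Put $Z_0=C$ and $Z_{\ell+1}=\pre(Z_\ell)$. These sets decrease, and $Z_\ell$ consists of the positions from which Prover can survive $\ell$ moves. Let $\Zlive$ be the largest set $Z$ with $Z\subseteq\pre(Z)$. From its elements, the {\em live\/} positions, she can avoid getting stuck forever.

\begin{definition}\label{pres}
Let $B_1\cap B_2=A_k$. Let all events of $B_j\setminus A_k$ be observable and exactly one of them, $c_j$, controllable. Regular languages $W_j\subseteq B_j^*$, $j=1,2$, {\em present\/} an arena if the following conditions hold.
\begin{enumerate}
\item Every $w\in W_j$ contains $c_j$ exactly once, ends with an event of $A_k$, and satisfies $P_k(w)\in C$. The part of $Q(w)$ before $c_j$ is the {\em label\/} of $w$. The {\em block\/} of $w$, and of its label, is the set of $P_k$-projections of all words of $W_j$ with this label.
\item The blocks of $W_j$ are exactly the sets $\{u\}\cup V$ for moves $u\to V$ with $u\in C_j$, and the sets $\{v\}$ for $v\in C_{3-j}$.
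\item Either $A_k\subseteq A_u$, or words of $W_j$ with the same label have the same observation. $\hfill\triangleleft$
\end{enumerate}
\end{definition}

Given a presentation and a set $\Zin\subseteq C_2$ with at most one element, we build an instance. Put $E=\overline C$ and $F=E\setminus C$, so that $F$ is the set of proper prefixes of positions. With new controllable and observable events $e_1$ and $e_2$, define over $A_{k_j}=B_j\cup\{e_j\}$ the prefix-closed regular languages
\begin{align*}
K_1&=F\cup\Zin\cup\overline{W_1},\qquad K_2=F\cup\overline{W_2},\\
L_j&=K_j\cup\{se_jt\mid s\in K_j,\ t\in A_k^*,\ P_k(s)t\in E\}\,.
\end{align*}
Group $j$ consists of two copies of a generator of $L_j$. The specification is $K=K_1\|K_2$, which only forbids $e_1$ and $e_2$ and is three-level conditionally decomposable.

The coordinator alphabets are exactly the sets of shared events. Since $P_k(L_j)=E$, the construction of~\cite{Comb} yields $L(G_k)=E$ and $L(G_{k_j})=L_j$. Moreover, $P_k$ is an $L_j$-observer: if $s\in L_j$ and $P_k(s)t\in E$, then $se_jt$ or $st$ lies in $L_j$. For $i\in I_j$, we have
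\[
R_i=H_j=\supCN(K_j\|P_k(K_{3-j}),L_j)\cn K_j\cn L_j\,.
\]

\begin{lem}\label{sim}
This instance has the following properties.
\begin{enumerate}
\item $\Tmax\subseteq F\cup\Zlive$, with equality if $\Zin\subseteq\Zlive$.
\item If $A_k\subseteq A_u$ and $\Zin\not\subseteq\Zlive$, then $\Tmax=\emptyset$.
\item If $\Zin\subseteq Z_\ell$, then $F\cup Z_{\ell+1}\subseteq T_\ell$.
\item If $\Zin=\emptyset$ and the blocks of $w_1\in W_1$ and $w_2\in W_2$ are included in $\Zlive$, then $\{w_1\}\|\{w_2\}\subseteq\opt$.
\end{enumerate}
\end{lem}
\begin{proof}
Proper prefixes of words of $W_j$ project into $F$, because these words end with an event of $A_k$.

Let $N_j=H_j[\Tmax]$. Then $N_j\cn K_j$ and $P_k(N_j)=\Tmax\subseteq E$. Take $u\in\Tmax\cap C_j$ and $s\in N_j$ with $P_k(s)=u$. Since $u\notin F$ and $\Zin\cap C_1=\emptyset$, we have $s\in W_j$. The block of $s$ contains $u\in C_j$, so it is $\{u\}\cup V$ for some move $u\to V$.

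Let $w\in W_j$ have the same label as $s$. If $Q(w)=Q(s)$, then $w\in N_j$ by normality. Otherwise $A_k\subseteq A_u$. The prefix of $w$ ending with $c_j$ then lies in $N_j$ by normality, and the rest of $w$ is uncontrollable, so again $w\in N_j$. Hence $V\subseteq\Tmax$. This shows $\Tmax\cap C\subseteq\pre(\Tmax\cap C)$, which gives the inclusion in~1). If $A_k\subseteq A_u$ and $\Tmax\ne\emptyset$, then controllability gives $\Zin\subseteq N_1$, so $\Zin\subseteq\Zlive$. This proves~2).

Now let $\Zin\subseteq Z\subseteq Z_1$. Let $N_j(Z)$ be obtained from $K_j$ by disabling $c_j$ after exactly those labels whose blocks are not included in $Z$. Since $c_j$ is controllable and observable, $N_j(Z)\cn K_j$. By item~2) of Definition~\ref{pres},
\[
F\cup(Z\cap\pre(Z))\subseteq P_k(N_j(Z))\subseteq F\cup Z\,.
\]
The same item gives $F\cup Z_1\subseteq P_k(K_{3-j})$, whence $N_j(Z)\cn H_j$. Thus, for every prefix-closed $T\supseteq F\cup Z$,
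\[
N_j(Z)\subseteq H_j[T]\quad\text{and}\quad F\cup(Z\cap\pre(Z))\subseteq\Phi(T)\,.
\]
For $Z=\Zlive$, it follows that $F\cup\Zlive$ is a fixed point, which completes~1). Together with Lemma~\ref{gfp}, it also gives~4), because $w_j\in N_j(\Zlive)$. Item~3) is trivial for $\ell=0$, and the choice $Z=Z_{\ell+1}$, $T=T_\ell$ gives the step from $\ell$ to $\ell+1$.
\end{proof}

We first show that Theorems~\ref{regular} and~\ref{gap} have the right number of exponentials.

\begin{theorem}\label{lowobs}
The following holds even if all events are observable.
\begin{enumerate}
\item There is an instance with $\sigma=\omega$.
\item For every $n\ge1$, there is an instance with $2^{2^n}\le\sigma<\omega$ such that the instance and its generators $D_j$ have size polynomial in $n$.
\item Given $D_1,\dots,D_m$, deciding whether $\opt\ne\emptyset$ is EXPTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
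Consider an alternating pushdown system with stack alphabet $\Gamma$, state set $\Theta$, and rules $\rho\colon\gamma q\to\{z_1q_1,\dots,z_rq_r\}$, where $z_i\in\Gamma^*$. By adding a parity bit to the states, we may assume that $\Theta$ is partitioned into $\Theta_1$ and $\Theta_2$, that every rule switches the class, and that the initial state lies in $\Theta_2$.

Let $A_k=\Gamma\cup\Theta$ be uncontrollable and $C_j=\Gamma^*\Theta_j$. The rule $\rho$ gives the moves $z\gamma q\to\{zz_1q_1,\dots,zz_rq_r\}$ for all $z\in\Gamma^*$. Use the rules and two new symbols $\iota_1,\iota_2$ as private events. Let $W_j$ be the union of $\Gamma^*\iota_j\Theta_{3-j}'$, where $\Theta'_{3-j}=\{\hat q\,c_j\,q\mid q\in\Theta_{3-j}\}$ with new private events $\hat q$, and of the languages
\[
\Gamma^*\rho\,c_j\{\gamma q,z_1q_1,\dots,z_rq_r\}
\]
for the rules with $q\in\Theta_j$. The labels are $z\iota_j\hat q$ and $z\rho$, so these languages present the arena.

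The languages $K_j$ and $L_j$ have generators of polynomial size. So does $P_k(K_j)$: it is $E$ without the positions of $C_j$ that have no move, and having a move depends only on the last two events. Under full observation, $D_j$ is therefore computable in polynomial time~\cite{CL}.

1) Take the single rule $\gamma q\to\{q\}$ and $\Zin=\emptyset$. Then $\Zlive=\emptyset$, but no $Z_\ell$ is empty. By Lemma~\ref{sim}, $T_\ell\ne F=\Tmax$ for all finite $\ell$.

2) Let $h\ge2^n$ be the product of the first $n$ primes. Take $\Gamma=\{\bot,0,1\}$ and the following rules, where $\gamma\in\Gamma$, $b\in\{0,1\}$, $p$ is one of these primes, and $i$ is a residue modulo $p$:
\begin{align*}
&\gamma\,\mathsf{fill}\to\{\gamma0\,\mathsf{fill},\ \gamma\,\mathsf{check}\},\\
&\gamma\,\mathsf{check}\to\{\gamma\,\mathsf{inc}\},\qquad\gamma\,\mathsf{check}\to\{\gamma\,q_{p,0}\},\\
&1\,\mathsf{inc}\to\{\mathsf{inc}\},\qquad 0\,\mathsf{inc}\to\{1\,\mathsf{fill}\},\\
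&b\,q_{p,i}\to\{q_{p,i+1}\},\qquad\bot q_{p,i}\to\{\bot q_{p,i}\}\ \text{ if }i\ne0\,.
\end{align*}
Let $\Zin=\{\bot0\,\mathsf{fill}\}$. Suppose that Refuter always fills the stack to exactly $h$ digits. Then Prover gets stuck, either in a divisibility test or when the binary counter on the stack overflows. So the initial position is not live, and $T_\omega=\Tmax=\emptyset$. Hence $\eps\notin T_\ell$ for some finite $\ell$, and $\sigma$ is finite.

On the other hand, let Prover start a test, with a suitable prime, exactly when the number of digits is not a multiple of $h$. She survives such a test forever. Thus she only gets stuck after a check at which there are at least $h$ digits, all equal to $1$. Read the $h$ digits at the bottom as a number, the lowest digit being the most significant. This number is $0$ at the first check and grows by at most one between checks. Hence $\Zin\subseteq Z_{2^h-1}$. Lemma~\ref{sim} gives $T_{2^h-1}\ne\emptyset$, so $\sigma\ge2^h$.

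3) Membership follows from Theorem~\ref{regular}. Deciding whether a player of a pushdown game can avoid a target state forever from a given configuration is EXPTIME-hard~\cite{Wal}. Turn each of her transitions into a rule, collect the opponent's transitions with a common left-hand side into one rule, and give the target state no rule. Let $\Zin$ consist of the initial configuration. By Lemma~\ref{sim}, she wins if and only if $\Tmax\ne\emptyset$.
\end{proof}

Observable events allow a group to change only the end of a position. An unobservable event allows changes in the middle, which suffices to simulate counter machines.

A configuration of a machine with $r$ counters is $(q;x_1,\dots,x_r)$, where the state $q$ is one of finitely many positive integers. A {\em rule\/} $\rho$ consists of states $q_0,q_1$ and bits $\beta_{h,i},\lambda_{h,i}$, for $h=0,1$ and $i=1,\dots,r$. For every $z\in\mathbb N^r$, it leads from $\rho_0(z)$ to $\rho_1(z)$, where
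\[
\rho_h(z)=(q_h;\ \beta_{h,1}+\lambda_{h,1}z_1,\ \dots,\ \beta_{h,r}+\lambda_{h,r}z_r)\,.
\]
On one counter, this covers keeping the value ($z\to z$), incrementing ($z\to1+z$), decrementing ($1+z\to z$), testing for zero ($0\to0$), and guessing a number ($0\to z$). Only guessing needs $\lambda_{0,i}\ne\lambda_{1,i}$.

As before, the states are partitioned into $\Theta_1$ and $\Theta_2$, and every rule switches the class. We also assume that the initial state lies in $\Theta_2$ and has exactly one rule, which keeps all counters. Once configurations are encoded by words, the machine is an arena with moves $\rho_0(z)\to\{\rho_1(z)\}$. A position is live if and only if an infinite run starts in it.

Group $j$ receives, as private events, the rules with $q_0\in\Theta_j$ and an {\em idle rule\/} $(q;z)\to(q;z)$ for every $q\in\Theta_{3-j}$. Idle rules are not moves of the arena. For these rules we will define words $w(\rho,z,h)$ and let $W_j$ be the set of all of them. Item~2) of Definition~\ref{pres} then follows from this condition:
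\begin{itemize}
\item[$(\ast)$] $P_k(w(\rho,z,h))$ is the code of $\rho_h(z)$. The label of $w(\rho,z,h)$ does not depend on $h$, and it determines $\rho$, $\rho_0(z)$, and $\rho_1(z)$.
\end{itemize}

\begin{lem}\label{reduce}
Let a machine be presented in this way. Let $u_0,u_1,\dots$ be a computable sequence of positions with the initial state, and put $X=\{n\mid u_n\text{ is live}\}$. For $\Zin=\emptyset$, the set $X$ reduces to $\Tmax$ and to $\opt$. If $A_k\subseteq A_u$ and $\Zin=\{u_n\}$, then $\opt\ne\emptyset$ if and only if $n\in X$.
\end{lem}
\begin{proof}
The claims on $\Tmax$ and on nonemptiness follow from items~1) and~2) of Lemma~\ref{sim}. For $\opt$, compute words $w_j\in W_j$ with projection $u_n$, and a word $s_n\in\{w_1\}\|\{w_2\}$. The blocks of $w_1$ and $w_2$ contain only $u_n$ and its unique successor. If $u_n$ is live, so is the successor, and $s_n\in\opt$ by item~4). Otherwise $P_k(s_n)=u_n\notin\Tmax$, so $s_n\notin\opt$.
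\end{proof}

\begin{theorem}\label{fault}
Consider the instances with $A_k=\{f,a,b\}\subseteq A_u$ in which $f$ is the only unobservable event and occurs at most once in every word of every subsystem and of $G_k$.
\begin{enumerate}
\item Nonemptiness of $\opt$ is $\Pi^0_1$-complete. For one such instance, the language $\opt$ is itself $\Pi^0_1$-complete.
\item It is undecidable whether $\sigma$ is finite, and whether $\Mpost=\opt$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{general}, since nonemptiness means $\eps\in\opt$. Let $X$ be $\Pi^0_1$-complete. By~\cite{Min}, there is a deterministic two-counter machine that runs forever from the counter values $(2^n,0)$ if and only if $n\in X$. It does not guess, so we write $\lambda_i=\lambda_{0,i}=\lambda_{1,i}$.

Encode $(q;x_1,x_2)$ by $a^{x_1}fa^{x_2+1}b^qa$. These codes form a regular prefix-free language. Put
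\begin{multline*}
w(\rho,z,h)=a^{\lambda_1z_1}\,\rho\,a^{\beta_{h,1}}\,f\,a^{1-\beta_{h,1}+\lambda_2z_2}\\
\cdot\,c_j\,a^{\beta_{h,1}+\beta_{h,2}}\,b^{q_h}a\,.
\end{multline*}
The languages $W_j$ are regular. The projection of this word is
\[
a^{\beta_{h,1}+\lambda_1z_1}\,f\,a^{1+\beta_{h,2}+\lambda_2z_2}\,b^{q_h}a,
\]
and its label is $a^{\lambda_1z_1}\rho\,a^{1+\lambda_2z_2}$. Thus $(\ast)$ holds, and we have a presentation. Since $P_k(L_j)=L(G_k)=E$, the event $f$ occurs at most once. Lemma~\ref{reduce} gives~1).

For 2), let $\Zin=\{u_n\}$, where $u_n$ is the initial position with counter values $(2^n,0)$. If $n\notin X$, then $T_\omega=\emptyset$, so $\sigma$ is finite. If $n\in X$, then $\Tmax=F\cup\Zlive$ is undecidable. It therefore differs from every $T_\ell$ with finite $\ell$, and $\sigma=\omega$.

Finally, since $A_k\subseteq A_u$, the only languages $T\cn E$ are $\emptyset$ and $E$. Some position is not live, so $\Tmax\ne E$, and Theorem~\ref{post} gives $\Mpost=\emptyset$. Hence $\Mpost=\opt$ if and only if $n\notin X$.
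\end{proof}

With a cycle of unobservable events, a group can also guess numbers.

\begin{theorem}\label{analytic}
Let $A_k$ contain an unobservable event and at least one further event, the statuses being otherwise arbitrary. There is an instance with this high-level alphabet, and with all other events observable, for which $\opt$ is $\Sigma^1_1$-complete and $\sigma=\ck$. If $A_k\subseteq A_u$, then nonemptiness of $\opt$ is $\Sigma^1_1$-complete for the instances with this alphabet.
\end{theorem}
\begin{proof}
Let $X$ be $\Sigma^1_1$-complete, and let $\psi$ be the predicate of its normal form. Consider a counter machine that stores $n$ and a code of a finite sequence $g$, initially empty. It stops if $\psi(n,g)$ fails. Otherwise, it guesses a number, appends it to $g$, and repeats. This machine has an infinite run on input $n$ if and only if $n\in X$.

Let $\tau\in A_k$ be unobservable and let $a\in A_k\setminus\{\tau\}$. The remaining events of $A_k$ will not occur. Encode $(q;x_1,\dots,x_r)$ by $\tau^qa\tau^{x_1}a\cdots\tau^{x_r}a$. Every code ends with its $(r+1)$st occurrence of $a$, so the codes form a regular prefix-free language. With new private events $d_{j,i}$, put
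\[
w(\rho,z,h)=\rho\,\tau^{q_h}\prod_{i=1}^r\Bigl(a\,\tau^{\beta_{h,i}}\bigl(d_{j,i}\tau^{\lambda_{h,i}}\bigr)^{z_i}\Bigr)\,c_j\,a\,.
\]
The languages $W_j$ are regular, and the projection of this word is the code of $\rho_h(z)$. Whether or not $a$ is observable, the whole observation is independent of $h$, and the label determines $\rho$ and $z$. Thus $(\ast)$ and item~3) of Definition~\ref{pres} hold.

Lemma~\ref{reduce} and Theorem~\ref{general} give both completeness claims. For $\Zin=\emptyset$, the language $\Tmax$ is $\Sigma^1_1$-hard as well, so $\sigma=\ck$ by Theorem~\ref{spector}.
\end{proof}

Theorems~\ref{general}, \ref{regular}, and~\ref{analytic} together classify all high-level alphabets.

\begin{cor}
Fix $A_k$ and the statuses of its events. If $A_k\subseteq A_o$ or $|A_k|\le1$, then $\opt$ is regular and computable for every instance with this high-level alphabet. Otherwise, it is $\Sigma^1_1$-complete for some such instance.
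\end{cor}

\section{Concluding remarks}

For prefix-closed specifications, the difficulty of reaching $\opt$ comes from the absence of a condition on the high-level coordinator. A designer can avoid it in two ways. The first is to require controllability and normality on $A_k$. The combined approach of~\cite{Comb} is then optimal after one pass, but permissiveness may be lost. The second is to make the events of $A_k$ observable. The supremal language is then given by Theorem~\ref{regular}, whose exponential-time construction avoids a doubly exponential or infinite number of sweeps.

The lower bounds concern the optimum of this architecture, in which every group has to realize exactly its projection of the closed loop. They do not say that safety is hard to enforce, since the specifications of Section~\ref{sec:lower} are controllable and normal with respect to the global plant.

The results also apply to prefix-closed specifications in the relaxed two-level framework of~\cite{Rel,Dist}. It is the case of singleton groups with $G_{k_j}=G_j\|G_k$, and our instances take this form when the duplicate subsystems are removed. For observable high-level events, we leave open the exact complexity of deciding whether $\sigma$ is finite and the exact inner exponent in Theorem~\ref{gap}.

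\end{document}
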